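# A Randomized Gradient Algorithm for Optimal Control with Measurable Time Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Klessig and Polak proved that the accumulation points of a gradient method with progressively refined integration are stationary, provided the dynamics are continuously differentiable and the iterates are uniformly bounded. We remove all regularity in time except measurability, by means of randomized algorithms which use only point values of the data and of their first derivatives. When the derivatives in state and control are bounded and Lipschitz, uniformly in time, and the cost is bounded below, the gradients of the iterates tend to zero almost surely. An $\varepsilon$-stationary control, represented by a rule for evaluating it, is then found with probability at least $1/2$ in $O(\varepsilon^{-6})$ evaluations, whatever the dimensions. We show that no algorithm has a dimension-free bound of smaller order on this class. A line search variant gives the conclusion of Klessig and Polak with only local bounds and continuous differentiability in state and control.

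## 1. Introduction.

The algorithms in this paper are intended for control systems driven by irregular signals, such as switching schedules or measured disturbances, for which no modulus of continuity in time is available. To see the difficulty, consider the problem

$$1.1\qquad \min\ \phi(u)=g(x(1,u))$$

subject to

$$1.2\qquad \frac{d}{dt}x(t,u)=f(x(t,u),u(t),t),\quad t\in[0,1],\quad x(0,u)=0,$$

where $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The horizon and the initial state have been normalized. We write $f=f(x,v,t)$ and $\partial f=(f_x,f_v)$. The gradient of $\phi$ in $L_2$ is

$$1.3\qquad h(u)(t)=f_v(x(t,u),u(t),t)^Tp(t,u),$$

where

$$1.4\qquad \frac{d}{dt}p(t,u)=-f_x(x(t,u),u(t),t)^Tp(t,u),\quad p(1,u)=\nabla g(x(1,u)).$$

A control is *$\varepsilon$-stationary* if $\|h(u)\|_2\le\varepsilon$. A *call* is one evaluation of $(f,\partial f)$, or of $(g,\nabla g)$, at one point.

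Klessig and Polak [10] apply a gradient method to step function controls, and halve the mesh whenever progress becomes too small. Their main result, Theorem 4.39, assumes that $f$ is continuously differentiable in $(x,v,t)$ and that the iterates are uniformly bounded. It states that every $L_2$ accumulation point is stationary, and that so is any point at which the algorithm jams. It provides neither an accumulation point nor a bound on the work. There are two obstacles to removing the regularity in $t$.

**1.5 Example:** Let $n=m=1$, $g(x)=x$ and $f=(1+(v-a(t))^2)^{1/2}$, so that $h(u)=(u-a)(1+(u-a)^2)^{-1/2}$.

(i) The Runge–Kutta formulas of [10] use only a fixed countable set of times. Let $a=0$ on an open set of measure at most $1/2$ containing these times, and $a=1$ elsewhere. The algorithm of [10] jams at $u=0$, although $\|h(0)\|_2\ge1/2$.

(ii) Suppose that an algorithm, possibly randomized, makes $W$ calls and then writes down a control explicitly. Let $a$ take independent random signs on $2W$ equal intervals. At least half of the intervals are never examined. At each of their points, $|u-a|\ge1$ with conditional probability at least $1/2$. Hence $E\|h(u)\|_2^2\ge1/8$, however large $W$ is. $\square$

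We therefore choose the integration nodes at random, and we never discretize the control. We store the past approximate states and costates. When a value $u_i(t)$ is needed, we repeat the gradient recursion at the single time $t$. This makes new nodes expensive, so in most iterations we integrate only the *change* in the trajectory, which requires far fewer nodes.

Our results are as follows. Throughout, $f$ is merely measurable in $t$.

* Under the global bounds (4.1), $\|h(u_i)\|_2\to0$ almost surely, with no assumption on the iterates. An $\varepsilon$-stationary control is obtained with probability at least $1/2$ in $O(\varepsilon^{-6})$ calls, and each of its values then costs $O(\varepsilon^{-2})$ calls. The constants do not depend on $n$ or $m$ (Theorem 4.8).
* On the same class, with unrestricted dimensions, every randomized method needs $\Omega(\varepsilon^{-6})$ calls (Theorem 4.11).
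* With local bounds only, and without Lipschitz derivatives, a variant has the convergence property established in [10] (Theorem 4.14).

The theorem of [10] has been developed in several directions. Williamson and Polak [17] dealt with the possible absence of accumulation points by means of relaxed controls. The theory of consistent approximations [13], [14], [16] covers constraints, higher order formulas and inexact solvers. Its applications to (1.2) use meshes and regularity in time. Methods with dynamic accuracy [5, Chapter 13] need $O(\varepsilon^{-2})$ approximate gradients, but take a procedure for computing these as given. Randomization has recently been used for convex problems with costly accuracy [12] and for weak formulations of control-affine problems [2]. For stochastic minimization over a parameter vector with mean-square smooth samples, the optimal exponent is 3 [1], [7]; in that setting a new sample brings no control value of its own to be computed. We know of no earlier bound on the number of calls for the nonconvex problem (1.1)–(1.2) that is uniform over measurable time dependence.

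Several ingredients are borrowed. The random Euler formula is analyzed in [9]. Recursive estimation of differences is the idea behind SARAH [11] and SPIDER [7]. Leaving the control undiscretized is in the spirit of Hinze [8], and evaluating an iterate by replaying its history occurs in [6]. Our lower bound uses the model of local computation [15], a variant of the chain function of [4], and the device of giving each component its own chain [18].

We proceed from the general to the specific. Section 2 treats an algorithm model, Section 3 an integration procedure, and Section 4 the control problem. Continuity estimates and the proof of the lower bound are in the appendices.

## 2. An Abstract Prototype.

Let $\mathcal Z$ be a separable Hilbert space, and let $\phi:\mathcal Z\to\mathbb R$ have gradient $h$.

**2.1 Algorithm Model:** A point $z_1\in\mathcal Z$ and nonrandom step sizes $\lambda_i\in(0,1]$ are given.

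*Step 0:* Set $i=1$.

*Step 1:* Produce a random direction $d_i\in\mathcal Z$.

*Step 2:* Set $z_{i+1}=z_i-\lambda_id_i$, increase $i$ by one, and return to Step 1. $\square$

**2.2 Assumptions:** There is an $L\ge1$ such that $\phi(z_1)-\inf\phi\le L$, the map $h$ is $L$-Lipschitz, and $\|d_i\|\le L$ for all $i$. $\square$

We do not require each direction to be accurate. We ask only that the accumulated error be controlled by the accumulated motion:

$$2.3\qquad \sum_{i=1}^N E\|d_i-h(z_i)\|^2\le L+L\sum_{i=1}^N E\|z_{i+1}-z_i\|^2 .$$

The next two arguments are of a standard kind; compare [3], [7].

**2.4 Lemma:** If (2.2) holds, and (2.3) holds for a given $N$, then

$$2.5\qquad \sum_{i=1}^N\lambda_iE\|h(z_i)\|^2\le 3L+L^2\sum_{i=1}^N\lambda_i\max\{0,\,2L\lambda_i-1\}.$$

**Proof:** Since $h$ is $L$-Lipschitz,

$$
\begin{aligned}
2\phi(z_{i+1})-2\phi(z_i)&\le-2\lambda_i\langle h(z_i),d_i\rangle+L\lambda_i^2\|d_i\|^2\\
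&=-\lambda_i\|h(z_i)\|^2+\lambda_i\|d_i-h(z_i)\|^2+(L\lambda_i^2-\lambda_i)\|d_i\|^2 .
\end{aligned}
$$

Sum over $i$, take expectations, and use $\lambda_i\le1$ and (2.3). The left side of (2.5) is then at most $3L+\sum_{i\le N}(2L\lambda_i^2-\lambda_i)E\|d_i\|^2$. Finally, $\|d_i\|\le L$. $\square$

**2.6 Theorem:** Suppose that (2.2) holds, that (2.3) holds for every $N$, that $\sum\lambda_i=\infty$, and that $\lambda_i\le1/(2L)$ for all large $i$. Then $\|h(z_i)\|\to0$ almost surely.

**Proof:** By (2.5), the series $\sum\lambda_i\|h(z_i)\|^2$ converges almost surely. Fix an outcome for which it does, and let $\gamma>0$. Suppose that $\|h(z_i)\|\ge2\gamma$, and let $i'$ be the first index with $\sum_{l=i}^{i'}\lambda_l\ge\gamma/L^2$. Since $\|h(z_{l+1})-h(z_l)\|\le L^2\lambda_l$, we have $\|h(z_l)\|\ge\gamma$ for $i\le l\le i'$. The tail of the series beginning at $i$ is therefore at least $\gamma^3/L^2$. This can happen for only finitely many $i$. $\square$

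## 3. The Integration Algorithm.

We now construct the procedure that will give (2.3). Let $|\cdot|$ be the euclidean norm, and let $Y$ be the Hilbert space of functions $y:[0,1]\to\mathbb R^n$ with

$$\|y\|_Y^2=\|y\|_2^2+|y(1)|^2<\infty .$$

All functions are Borel measurable. In this section, $C$ denotes constants that depend only on the number $\Lambda$ in the hypotheses.

**3.1 Definition:** The *defect* of $y\in Y$ in the initial value problem $\dot y=F(y,t)$, $y(0)=a$, is the function

$$r(t)=y(t)-a-\int_0^tF(y(s),s)\,ds.\qquad\square$$

**3.2 Lemma:** Let $F$ be $\Lambda$-Lipschitz in $y$. If $y,y'$ have defects $r,r'$ in the same problem, then $\|y-y'\|_Y\le C\|r-r'\|_Y$.

**Proof:** Put $e(t)=\int_0^t|y-y'|\,ds$. Then $|y-y'|\le|r-r'|+\Lambda e$ at every $t$. Gronwall's inequality gives $e(1)\le\exp(\Lambda)\|r-r'\|_2$. Substitute this into the preceding inequality. $\square$

**3.3 Definition:** Let $b\ge1$ be an integer, and let $I_s=[s/b,(s+1)/b)$ for $0\le s<b$. Draw independent nodes $\tau_s$, uniform in $I_s$, and set

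$$y^0=a,\qquad y^{s+1}=y^s+b^{-1}F(y^s,\tau_s).$$

We denote by $\mathcal E(F,a,b)$ the step function equal to $y^s$ on $I_s$ and to $y^b$ at $t=1$. Each use of $\mathcal E$ draws new nodes, independent of everything that precedes it. $\square$

**3.4 Lemma:** Suppose that $|F(y,t)|\le\Lambda|y|+\mu(t)$, with $0\le\mu\in L_2$. Let $y=\mathcal E(F,a,b)$ and $\Phi(t)=F(y(t),t)$. Then

$$E\|y\|_Y^2+E\|\Phi\|_2^2\le C\big(|a|^2+\|\mu\|_2^2\big).$$

Moreover, the defect of $y$ has the form $\xi+\beta$, where

$$E\xi=0,\qquad E\|\xi\|_Y^2\le\frac2b\,E\|\Phi\|_2^2,\qquad E\|\beta\|_Y^2\le\frac1{b^2}\,E\|\Phi\|_2^2 .$$

**Proof:** The recursion gives

$$\max_s|y^s|\le e^\Lambda\Big(|a|+b^{-1}\sum_s\mu(\tau_s)\Big).$$

Also $E(b^{-1}\sum\mu(\tau_s))^2\le b^{-1}\sum E\mu(\tau_s)^2=\|\mu\|_2^2$. The first assertion follows.

For $t\in I_s$, and for $t=1$ with $s=b$, set

$$\xi(t)=\sum_{l<s}\Big(b^{-1}F(y^l,\tau_l)-\int_{I_l}\Phi\Big),\qquad \beta(t)=-\int_{s/b}^t\Phi .$$

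Their sum is the defect. Given $\tau_0,\dots,\tau_{l-1}$, the $l$-th summand has mean zero and second moment at most $b^{-1}\int_{I_l}|\Phi|^2$. Hence $E\xi(t)=0$ and $E|\xi(t)|^2\le b^{-1}E\|\Phi\|_2^2$ for every $t$.

Finally, $\beta(1)=0$, and $|\beta(t)|^2\le b^{-1}\int_{I_s}|\Phi|^2$ on $I_s$. Integration over $t$ gives the last bound. $\square$

We must solve a succession of problems $\dot y=G(y,w_i(t),t)$, $y(0)=a_i$, in which each input depends on the answers already given.

**3.5 Assumption:** For all arguments,

$$|G(0,0,t)|\le\Lambda,\qquad |G(y,w,t)-G(y',w',t)|\le\Lambda\big(|y-y'|+|w-w'|\big).$$

The input $(a_i,w_i)$ is determined before the nodes for the $i$-th problem are drawn, and $E(|a_i|^2+\|w_i\|_2^2)<\infty$. $\square$

**3.6 Algorithm** (one block of length $k$, with $B$ initial nodes).

*Step 0:* Set $F_0(y,t)=G(y,w_0(t),t)$ and $y_0=\mathcal E(F_0,a_0,B)$.

*Step $i$, for $1\le i<k$:* Set

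$$F_i(y,t)=G(y_{i-1}(t)+y,\,w_i(t),\,t)-G(y_{i-1}(t),\,w_{i-1}(t),\,t),$$

$$y_i=y_{i-1}+\mathcal E(F_i,\,a_i-a_{i-1},\,k).\qquad\square$$

The errors of the $y_i$ depend nonlinearly on the nodes and are in general biased. Their defects, however, add exactly, and the leading terms are orthogonal.

**3.7 Theorem:** Suppose that (3.5) holds, and let $r_i$ be the defect of $y_i$ in the $i$-th problem. Put

$$S^2=1+|a_0|^2+\|w_0\|_2^2,\qquad \Delta_i^2=|a_i-a_{i-1}|^2+\|w_i-w_{i-1}\|_2^2 .$$

Then

$$3.8\qquad E\|y_i-y_{i-1}\|_Y^2\le C\,E\Delta_i^2,\qquad 1\le i<k,$$

$$3.9\qquad \sum_{i=0}^qE\|r_i\|_Y^2\le C\Big(\frac kB\,ES^2+\sum_{i=1}^qE\Delta_i^2\Big),\qquad 0\le q<k.$$

If $|G|\le\Lambda$ everywhere, then $S$ may be replaced by $1$.

**Proof:** For $i\ge1$ we have $|F_i(y,t)|\le\Lambda|y|+\Lambda|w_i(t)-w_{i-1}(t)|$. Apply Lemma 3.4 conditionally on everything preceding the nodes of Step $i$. This gives (3.8).

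By the definition of $F_i$, the defect of $y_i-y_{i-1}$ in the problem with right side $F_i$ and initial value $a_i-a_{i-1}$ is exactly $r_i-r_{i-1}$. Thus

$$r_i=r_0+\sum_{l=1}^i\xi_l+\sum_{l=1}^i\beta_l,\qquad E\|\xi_l\|_Y^2\le\frac Ck\,E\Delta_l^2,\qquad E\|\beta_l\|_Y^2\le\frac C{k^2}\,E\Delta_l^2 .$$

Each $\xi_l$ has mean zero given the past, so $E\langle\xi_l,\xi_{l'}\rangle_Y=0$ for $l\ne l'$. For the other sum we use $\|\sum\beta_l\|_Y^2\le k\sum\|\beta_l\|_Y^2$.

Lemma 3.4 also gives $E\|r_0\|_Y^2\le C\,ES^2/B$. If $|G|\le\Lambda$, then $|\Phi|\le\Lambda$ in that lemma, and the bound is $C/B$. Consequently,

$$E\|r_i\|_Y^2\le C\Big(\frac{ES^2}B+\frac1k\sum_{l=1}^iE\Delta_l^2\Big).$$

Adding at most $k$ of these inequalities yields (3.9). $\square$

## 4. An Application to Optimal Control.

We return to (1.1)–(1.2), with $\mathcal Z=L_2^m[0,1]$. We start from the zero control. A different starting control can be absorbed into the time dependence of $f$. Matrices carry the operator norm.

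**4.1 Assumption:** The function $f$ is Borel measurable and is differentiable in $(x,v)$ for each $t$, and $g$ is differentiable. For some $K\ge1$:

(i) $|f(0,0,t)|\le K$ for all $t$;

(ii) $\partial f(\cdot,\cdot,t)$ is bounded by $K$ and is $K$-Lipschitz, for all $t$;

(iii) $\nabla g$ is bounded by $K$ and is $K$-Lipschitz;

(iv) $\phi(0)-\inf\phi\le K$. $\square$

Under (4.1), $C$ denotes constants that depend only on $K$. By Appendix A, $h$ is the gradient of $\phi$ and is $C$-Lipschitz. By (1.4), $|p(t,u)|\le P=Ke^K$.

**4.2 Definition:** Let $\Pi$ be the projection of $\mathbb R^n$ onto the ball $\{|p|\le P\}$, and let

$$\Gamma(x,p,v,t)=f_v(x,v,t)^T\Pi(p).$$

The *costate problem driven by* $(x,u)\in Y\times\mathcal Z$ is

$$4.3\qquad -\dot p(t)=f_x(x(t),u(t),t)^T\Pi(p(t)),\qquad p(1)=\nabla g(x(1)).$$

The definitions and results of Section 3 are applied to (4.3) after the substitution $t\mapsto1-t$. $\square$

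The right side of (4.3) is bounded by $KP$ and is $C$-Lipschitz in $(p,x,u)$. When $x=x(\cdot,u)$, the solution of (4.3) is $p(\cdot,u)$.

The algorithm stores step functions $x_i$ and $p_i$. These determine the controls through the recursion

$$4.4\qquad u_1(t)=0,\qquad d_i(t)=\Gamma(x_i(t),p_i(t),u_i(t),t),\qquad u_{i+1}(t)=u_i(t)-\lambda_id_i(t).$$

For any given $t$, the values $u_1(t),\dots,u_i(t)$ are obtained exactly from (4.4) in $i-1$ calls. By induction, $u_i$ is bounded and is jointly measurable in $t$ and the nodes.

**4.5 Algorithm:** Select step sizes $\lambda_i\in(0,1]$. For $j=0,1,2,\dots$, the iterations $2^j\le i<2^{j+1}$ form a block. Each block uses two new copies of Algorithm 3.6, with $k=2^j$ and $B=4^j$.

*Step 0:* Set $i=1$.

*Step 1:* Obtain $x_i$ from the next step of the first copy, with $G=f$, $a_i=0$ and $w_i=u_i$.

*Step 2:* Obtain $p_i$ from the next step of the second copy, applied to (4.3), with $a_i=\nabla g(x_i(1))$ and $w_i=(x_i,u_i)$.

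*Step 3:* Store $x_i$ and $p_i$, thereby defining $u_{i+1}$. Increase $i$ by one and return to Step 1.

*Comment:* In Steps 1 and 2, the control values at the nodes are computed from (4.4). $\square$

**4.6 Lemma:** Under (4.1), Algorithm 4.5 satisfies (2.2), and (2.3) for every $N$, with a constant $L$ that depends only on $K$.

**Proof:** Since $|d_i(t)|\le KP$, only (2.3) requires an argument. Let $r_i$ and $r_i'$ be the defects of $x_i$ and $p_i$, and put $s_i=\|u_{i+1}-u_i\|_2$. Lemma A.1 gives

$$\|d_i-h(u_i)\|_2^2\le C\big(\|r_i\|_Y^2+\|r_i'\|_Y^2\big).$$

Within a block, the input of the first copy has $\Delta_i=s_{i-1}$. By (3.8) and (4.1)(iii), the input of the second copy has $E\Delta_i^2\le C\,Es_{i-1}^2$. The right side of the second equation is bounded. Hence, if a block starts at iteration $i_0$ and contains $i_1$, (3.9) gives

$$4.7\qquad \sum_{i=i_0}^{i_1}E\|d_i-h(u_i)\|_2^2\le C\Big(\frac kB\big(1+E\|u_{i_0}\|_2^2\big)+\sum_{i=i_0}^{i_1-1}Es_i^2\Big).$$

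Here $i_0=2^j$ and $k/B=2^{-j}$. By the Schwarz inequality,

$$\|u_{2^j}\|_2^2\le\Big(\sum_{i<2^j}i^{-1/2}\Big)\sum_{i<2^j}i^{1/2}s_i^2\le2^{1+j/2}\sum_{i<2^j}i^{1/2}s_i^2 .$$

Therefore

$$\sum_{j:\,2^j\le N}2^{-j}\|u_{2^j}\|_2^2\le2\sum_{i<N}i^{1/2}s_i^2\sum_{j:\,2^j>i}2^{-j/2}\le7\sum_{i<N}s_i^2 .$$

Summing (4.7) over the blocks, with the last one stopped at $N$, gives (2.3). $\square$

**4.8 Theorem:** Suppose that (4.1) holds. There is a $\bar\lambda\in(0,1]$, depending only on $K$, for which Algorithm 4.5 has the following properties.

(i) If $\sum\lambda_i=\infty$ and $\lambda_i\le\bar\lambda$ for all large $i$, then almost surely $\|h(u_i)\|_2\to0$, and every $L_2$ accumulation point of $\{u_i\}$ is stationary.

(ii) The first $N$ iterations use $O(N^3)$ calls.

(iii) If $\lambda_i=\bar\lambda$ for all $i$, then

$$\sum_{i=1}^\infty E\|h(u_i)\|_2^2\le C .$$

In particular, given $\varepsilon\in(0,1]$, let $N=\lceil2C\varepsilon^{-2}\rceil$, and draw $J$ independently and uniformly from $\{1,\dots,N\}$. Then $u_J$ is $\varepsilon$-stationary with probability at least $1/2$. It is constructed in $O(\varepsilon^{-6})$ calls, and each of its values costs $O(\varepsilon^{-2})$ further calls. All constants depend only on $K$.

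**Proof:** Take $\bar\lambda=1/(2L)$, with $L$ as in Lemma 4.6. Part (i) follows from Theorem 2.6 and the continuity of $h$.

Block $j$ uses at most $4^{j+1}$ nodes in its two copies. A node at iteration $i$ costs at most $i+1\le2^{j+1}$ calls, including the recursion (4.4). Each iteration also evaluates $\nabla g$ once. Thus block $j$ costs $O(8^j)$ calls, which proves (ii).

For (iii), inequality (2.5) bounds the series by $6L^2$. Hence $E\|h(u_J)\|_2^2\le C/N\le\varepsilon^2/2$, and Markov's inequality applies. $\square$

*Remark:* Knowledge of $K$ can be dispensed with. For $\lambda_i=1/\log(i+2)$, part (i) applies, and (2.5) gives $E\|h(u_J)\|_2^2\le CN^{-1}\log(N+2)$. The work needed to reach accuracy $\varepsilon$ then increases by a factor $O(\log^3(2/\varepsilon))$.

**4.9 Corollary:** Suppose that (4.1) holds and that $|f|\le K$ everywhere. Then an $\varepsilon$-stationary control of the form (4.4) can be constructed, with probability at least $1/2$, in $O(\varepsilon^{-5})$ calls.

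**Proof:** Perform $N$ iterations, now in blocks of constant length $k=\lceil\sqrt N\rceil$, with $B=N$. By the last assertion of Theorem 3.7, the term $E\|u_{i_0}\|_2^2$ disappears from (4.7). The ratios $k/B$ add up to at most $2$. Thus (2.3) holds for this $N$, with $L$ depending only on $K$. There are $O(N^{3/2})$ nodes, each costing $O(N)$ calls. Apply Lemma 2.4 with $\lambda_i=1/(2L)$, and choose $N$ and $J$ as in Theorem 4.8. $\square$

To show that the exponent 6 is the best possible, we allow a competing method to represent its answer in any way at all, and we charge it for one value only.

**4.10 Definition:** A *method with budget $W$* is a measurable procedure which receives $t\in[0,1]$ and a random seed $\omega$, makes at most $W$ adaptively chosen calls at arbitrary points and times, and returns a vector $u_\omega(t)$. It *solves a problem to accuracy $\varepsilon$* if, with probability at least $1/2$ over $\omega$, the function $u_\omega$ belongs to $L_2$ and is $\varepsilon$-stationary. $\square$

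An algorithm that first constructs a control and then evaluates it at $t$ is such a method. In particular, Theorem 4.8 provides one with $W=O(\varepsilon^{-6})$.

**4.11 Theorem:** There are absolute constants $K_0,c,\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$ there are dimensions $n,m$, polynomial in $1/\varepsilon$, such that any method which solves to accuracy $\varepsilon$ all problems of these dimensions satisfying (4.1) with $K=K_0$ has

$$W\ge c\,\varepsilon^{-6}.$$

For the subclass with $|f|\le K_0$, the same statement holds with $c\,\varepsilon^{-4}$.

The proof is given in Appendix B.

We turn finally to the local setting of [10], in which the derivatives need not be Lipschitz.

**4.12 Assumption:** The function $g$ is continuously differentiable. The function $f$ is Borel measurable and is continuously differentiable in $(x,v)$ for each $t$. Both $f$ and $\partial f$ are bounded on bounded sets of $(x,v,t)$. For a given $\bar w>0$, the trajectories of all controls with $\|u\|_\infty\le\bar w$ exist on $[0,1]$ and satisfy $|x(t,u)|\le\bar x$ for some fixed $\bar x$. $\square$

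These conditions follow from assumptions (4.3) and (B.1) of [10], under which the integration hypothesis of that paper is verified.

Multiply $f$ and $g$ by smooth cutoff functions of compact support, equal to one near $\{|x|\le\bar x,\ |v|\le\bar w\}$ and near $\{|x|\le\bar x\}$, respectively. We call the result the *cut-off problem*. Its cost and gradient agree with the original ones whenever $\|u\|_\infty\le\bar w$. Its data $f,\partial f,g,\nabla g$ are bounded by some $K$, which we use to define $P$ and $\Gamma$.

**4.13 Algorithm** (applied to the cut-off problem). For $i=1,2,\dots$:

*Step 1:* Compute $x_i$ from (1.2) with control $u_i$, and then $p_i$ from (4.3) driven by $(x_i,u_i)$. In each case use (3.3) with $i^6$ nodes. Define $d_i$ by (4.4).

*Step 2:* For each $\lambda\in\{0,1,2^{-1},\dots,2^{-i}\}$, integrate (1.2) with control $u_i-\lambda d_i$ by (3.3), with $i^6$ nodes, and evaluate $g$ at the end point.

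*Step 3:* Let $\lambda_i$ be the first listed value that gives the smallest result, and define $u_{i+1}$ by (4.4). $\square$

**4.14 Theorem:** Suppose that (4.12) holds. Almost surely, Algorithm 4.13 has both of the following properties for the original problem. Every $L_2$ accumulation point $\hat u$ with $\|\hat u\|_\infty\le\bar w$ satisfies $h(\hat u)=0$. If $\|u_i\|_\infty\le\bar w$ for all $i$, then $\|h(u_i)\|_2\to0$.

**Proof:** We work with the cut-off problem, whose gradient is uniformly continuous by Lemma A.1. It suffices to prove that $\|h(u_i)\|_2\to0$ almost surely for this problem.

The right sides of the differential equations are bounded. By Lemma 3.4, every defect at iteration $i$ therefore has mean square norm $O(i^{-6})$. The defects in Step 1 thus tend to zero almost surely, and Lemma A.1 gives $\|d_i-h(u_i)\|_2\to0$.

Let $e_i$ be the largest error among the $i+2$ cost estimates in Step 2. Lemma 3.2 gives $Ee_i=O(i^{-2})$, so $\sum e_i<\infty$ almost surely. For every trial value $\lambda$,

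$$\phi(u_{i+1})\le\phi(u_i-\lambda d_i)+2e_i .$$

Since $\lambda=0$ is a trial value and $\phi$ is bounded, the sequence $\phi(u_i)$ converges.

Suppose that $\|h(u_i)\|_2\ge\gamma>0$ for infinitely many $i$. For all large such $i$, we have $\langle h(u_i),d_i\rangle\ge3\gamma^2/4$. The directions are uniformly bounded and $h$ is uniformly continuous. Hence there is a fixed $\lambda=2^{-l}$ such that, for these $i$,

$$\langle h(u_i-sd_i),d_i\rangle\ge\gamma^2/2,\qquad 0\le s\le\lambda .$$

It follows that $\phi(u_{i+1})\le\phi(u_i)-\lambda\gamma^2/2+2e_i$ infinitely often. This contradicts the convergence of $\phi(u_i)$. $\square$

## Appendix A: Continuity of the Gradient.

In this appendix, the problem either satisfies (4.1) or is a cut-off problem.

**A.1 Lemma:** There is a nondecreasing function $\Omega$, with $\Omega(s)\to0$ as $s\to0$, which has the following property. Let $u,u'\in\mathcal Z$. Let $\hat x$ have defect $r$ in (1.2) with control $u'$, and let $\hat p$ have defect $r'$ in (4.3) driven by $(\hat x,u')$. Then

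$$\|\Gamma(\hat x,\hat p,u',\cdot)-h(u)\|_2\le\Omega\big(\|u-u'\|_2+\|r\|_Y+\|r'\|_Y\big).$$

In particular, $\|h(u')-h(u)\|_2\le\Omega(\|u'-u\|_2)$. Under (4.1), one can take $\Omega(s)=Cs$.

**Proof:** Write $x=x(\cdot,u)$ and $p=p(\cdot,u)$. In the equation with control $u'$, the defect of $x$ is at most $K\|u-u'\|_2$ at each time. By Lemma 3.2,

$$s_1:=\|\hat x-x\|_Y+\|u-u'\|_2\le C\big(\|u-u'\|_2+\|r\|_Y\big).$$

Put

$$e=|\nabla g(\hat x(1))-\nabla g(x(1))|+\|\partial f(\hat x,u',\cdot)-\partial f(x,u,\cdot)\|_2 .$$

Since $\Pi(p)=p$, the defect of $p$ in (4.3) driven by $(\hat x,u')$ is at most $Ce$ at each time. Lemma 3.2 gives $\|\hat p-p\|_2\le C(e+\|r'\|_Y)$. Hence

$$\|\Gamma(\hat x,\hat p,u',\cdot)-h(u)\|_2\le Pe+K\|\hat p-p\|_2\le C\big(e+\|r'\|_Y\big).$$

Under (4.1), $e\le Cs_1$, and we are done.

For a cut-off problem, let $\omega_g(s)$ and $\omega_f(s,t)$ be the moduli of continuity of $\nabla g$ and of $\partial f(\cdot,\cdot,t)$. Both are bounded by $2K$. Both tend to zero with $s$, the second for each $t$, because the supports are compact. The set on which $|(\hat x,u')-(x,u)|>\sqrt{s_1}$ has measure at most $s_1$. Therefore

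$$e\le\omega_g(s_1)+\|\omega_f(\sqrt{s_1},\cdot)\|_2+2K\sqrt{s_1},$$

and the right side tends to zero with $s_1$ by dominated convergence. $\square$

**A.2 Lemma:** The function $h$ is the gradient of $\phi$ on $\mathcal Z$.

**Proof:** Fix $u,d\in\mathcal Z$, and let $x,p$ correspond to $u$. By Gronwall's inequality, $y=x(\cdot,u+sd)-x$ is $O(s)$ uniformly in $t$. Differentiating $\langle p,y\rangle$ gives

$$\phi(u+sd)-\phi(u)=\int_0^1\big\langle p,\ f(x+y,u+sd,t)-f(x,u,t)-f_x(x,u,t)y\big\rangle\,dt+o(s).$$

After division by $s$, the integrand tends pointwise to $\langle h(u)(t),d(t)\rangle$ and is dominated by a multiple of $1+|d(t)|$. Thus $h$ is the Gateaux gradient. It is continuous by Lemma A.1, and so it is the Fréchet gradient. $\square$

## Appendix B: Proof of the Lower Bound.

We divide the first half of the time interval into $M$ cells. Each cell hides a sign, and about $D$ calls are needed to learn it. We arrange that many of the individual values of a nearly stationary control on the second half are strongly correlated with the whole vector of signs.

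For small $\varepsilon$, set

$$D=\lfloor(200\varepsilon)^{-2}\rfloor,\qquad \delta=D^{-1/2},\qquad M=R^2D .$$

Here $R=1/\delta$ for the first assertion of Theorem 4.11, and $R=1$ for the second. Thus $200\varepsilon\le\delta\le1$ and $R=\delta\sqrt M$. We shall prove that $W$ is at least a constant multiple of $DM$, which equals $D^3$ or $D^2$, respectively. We may assume that $W\le DM$.

Fix three smooth functions on $\mathbb R$:

* $\theta$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$;
* $\nu$ equals $0$ on $[-1,\infty)$, satisfies $-1\le\nu'\le0$, and has $\nu'=-1$ on $(-\infty,-2]$;
* $\psi=2+\arctan$.

Then $0<\psi<4$, $0\le\nu(\zeta)\le|\zeta|$, and

$$\text{B.1}\qquad \nu'(\zeta)-\psi'(\zeta)\le-\tfrac15\qquad\text{for }\zeta\le1 .$$

**B.2 Definition:** Let $H$ be a positive integer, to be chosen below. A *key* consists of indices $j_1,\dots,j_{2D}\in\{1,\dots,H\}$ and a sign $\sigma\in\{-1,1\}$. For $z=(z_{k,j})\in\mathbb R^{2DH}$ and $s\in\mathbb R$, put $\zeta_0=1$, $\zeta_k=z_{k,j_k}/\delta$, and

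$$Q(z,s)=\delta^2\sum_{k=1}^{2D}\big[\nu(\zeta_k)-\theta(\zeta_{k-1})\psi(\zeta_k)\big]-\theta\Big(\frac1D\sum_{k=D+1}^{2D}\zeta_k\Big)\psi(\sigma\delta s).\qquad\square$$

The first part of $Q$ has at most $2D$ nonzero partial derivatives, each $O(\delta)$. In the variables $z_{k,j_k}$, its Hessian is tridiagonal with bounded entries. In the second part, the argument of $\theta$ is a linear functional of $z$ of norm one. Thus the first and second derivatives of $Q$ are bounded by absolute constants. Also $-12\le Q\le\sqrt2\,|z|$.

It follows that there is an absolute constant $A\ge1$ such that, for every $\rho\ge1$, the gradient of $(1-\theta(|z|/(4\rho)))Q$ has norm at most $A-1$. Set $\rho=10A$, and define

$$\text{B.3}\qquad \ell(z,s)=\Big(1-\theta\Big(\frac{|z|}{4\rho}\Big)\Big)Q(z,s)+A\rho\,\nu\Big(-\frac{|z|}\rho\Big)+\nu(\delta s)+\nu(-\delta s).$$

This function is smooth and is at least $-12$. Its value at the origin and its first and second derivatives are bounded by absolute constants.

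**B.4 Lemma:** If $|\nabla\ell(z,s)|<\delta/10$, then $\sigma\delta s>1$.

**Proof:** If $|z|\ge2\rho$, the second term of (B.3) has gradient of norm $A$, so $|\nabla_z\ell|\ge1$. Hence $|z|<2\rho$, and the factor multiplying $Q$ equals one near $z$.

Suppose that some $\zeta_k<1$, and take the first such $k$. Then $\theta(\zeta_{k-1})=1$. Since $\theta'\ge0$ and $\psi>0$, inequality (B.1) gives $\partial Q/\partial z_{k,j_k}\le-\delta/5$. The second term of (B.3) vanishes for $|z|\le\rho$, and $z_{k,j_k}<\delta$. Its derivative in this coordinate is therefore at most $A\delta/\rho=\delta/10$. This contradicts the hypothesis.

Thus $\zeta_k\ge1$ for every $k$. If $\zeta=\sigma\delta s\le1$, then

$$\sigma\,\partial\ell/\partial s=\delta\big(\nu'(\zeta)-\psi'(\zeta)\big)\le-\delta/5,$$

which is again a contradiction. $\square$

For the second assertion of Theorem 4.11 we need bounded dynamics, whereas $\ell$ grows at infinity. The construction therefore gives that assertion only for a running cost which is exempt from the bound; we make this precise in Remark B.8.

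**B.5 Definition:** Choose $M$ keys, with functions $\ell_1,\dots,\ell_M$ and sign vector $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_M)$. The state is $(x^0,x)\in\mathbb R\times\mathbb R^M$, the control is $(z,s,y)\in\mathbb R^{2DH}\times\mathbb R\times\mathbb R^M$, and $g=x^0$. Divide $[0,\frac12)$ into $M$ equal cells. On the $q$-th cell, let

$$\dot x^0=\ell_q(z,s),\qquad \dot x=R\arctan(\delta s)\,e_q,$$

where $e_q$ is the $q$-th unit vector. On $[\frac12,1]$, let

$$\dot x^0=(1+|y-x|^2)^{1/2},\qquad \dot x=0.\qquad\square$$

Since $R\delta\le1$, these problems satisfy (4.1) with an absolute constant $K_0$.

**B.6 Lemma:** If $u=(z,s,y)$ is $\varepsilon$-stationary for a problem (B.5), then the set of times at which

$$\text{B.7}\qquad y(t)\ne0,\qquad \langle\boldsymbol\sigma,y(t)\rangle\ge\frac{\sqrt M}{12}\,|y(t)|$$

has measure at least $1/4$.

**Proof:** Put $X=x(\frac12)$. The costate of $x^0$ is identically one. On $[\frac12,1]$, the $y$-component of $h(u)$ is

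$$\eta(t)=\frac{y(t)-X}{(1+|y(t)-X|^2)^{1/2}} .$$

On $[0,\frac12]$, the costate of $x$ is the constant $p=-\int_{1/2}^1\eta\,dt$, and so $|p|\le\varepsilon$. On the $q$-th cell, the $(z,s)$-component of $h(u)$ differs from $\nabla\ell_q$ by at most $R\delta|p|\le\varepsilon$. The function equal to $\nabla\ell_q(z(t),s(t))$ on the $q$-th cell therefore has $L_2$ norm at most $2\varepsilon$.

By Lemma B.4 and Chebyshev's inequality, $\sigma_q\delta s(t)>1$ on $[0,\frac12)$ outside a set of measure at most $400\varepsilon^2/\delta^2\le0.01$. Consequently,

$$\langle\boldsymbol\sigma,X\rangle\ge R\Big(0.49\,\frac\pi4-0.01\,\frac\pi2\Big)\ge\frac{\delta\sqrt M}3,\qquad |X|\le\sqrt M\,\frac{\pi R}{4M}\le\delta .$$

If $|y(t)-X|>\delta/6$, then $|\eta(t)|\ge\delta/7$. Within $[\frac12,1]$, this occurs on a set of measure at most $49\varepsilon^2/\delta^2<1/4$. At the remaining times in $[\frac12,1]$, we have $|y(t)|\le2\delta$ and $\langle\boldsymbol\sigma,y(t)\rangle\ge\delta\sqrt M/6$. These inequalities imply (B.7). $\square$

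**Proof of Theorem 4.11:** Take $H=\lceil1024\rho^2D^2M\rceil$, and choose all indices and signs of all keys independently and uniformly. Suppose that a method solves every problem (B.5) to accuracy $\varepsilon$. By Lemma B.6 and Fubini's theorem, we can fix $t$ and the seed so that the resulting deterministic procedure satisfies (B.7) with probability at least $1/8$ over the keys.

Run this procedure with the following simulated answers.

* When the $r$-th call in a given cell has been posed, with $r\le D$, disclose the index $j_r$ of that cell. Answer with the sum in $Q$ restricted to $k\le r$, and with the last term of $Q$ omitted.
* At call $D+1$ in a cell, disclose its entire key. Answer this and all later calls in that cell correctly.
* Answer correctly all calls to $g$ and all calls at times in $[\frac12,1]$.

These answers depend only on disclosed information. Hence, conditionally on the disclosures made at any stage, the undisclosed indices and signs remain independent and uniform.

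Consider the $r$-th call in a cell, with $r\le D$. The simulated answer is correct if $|z|\ge4\rho$. It is also correct if $|\zeta_k|<\frac12$ for all $k\ge r$, because the omitted terms then vanish near the point. If $|z|<4\rho$, at most $64\rho^2D$ coordinates of $z$ have modulus at least $\delta/2$. The indices $j_k$ with $k\ge r$ are undisclosed when the call is posed. The conditional probability of an incorrect answer is therefore at most $64\rho^2D/H$. Since $W\le DM$, the simulated and true runs coincide with probability at least $15/16$.

The simulated run discloses at most $W/D$ signs. Let $\hat y$ be the $y$-component of its output, normalized to length one, or zero if that component vanishes. Conditioning on all disclosures, and applying the Schwarz inequality to the disclosed signs, we obtain

$$E\langle\boldsymbol\sigma,\hat y\rangle^2\le W/D+1 .$$

Markov's inequality now gives

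$$\frac18\le\frac1{16}+\frac{144\,(W/D+1)}M .$$

Thus $W\ge D(M/2304-1)$. With $R=1/\delta$, this is at least $c\,\varepsilon^{-6}$ for small $\varepsilon$, which proves the first assertion. With $R=1$, it is at least $c\,\varepsilon^{-4}$. $\square$

**B.8 Remark (restriction of the second assertion of Theorem 4.11):** For $R=1$, every component of $f$ in (B.5) is bounded except the running cost $\dot x^0$. The bound $c\,\varepsilon^{-4}$ is therefore proved only in the following sense, and the last sentence of Theorem 4.11 must be read accordingly: the condition $|f|\le K_0$ is imposed on all components other than one running cost, which enters $g$ additively and does not enter $f$. We do not claim it when the running cost is bounded as well. The first assertion, $W\ge c\,\varepsilon^{-6}$, is unaffected.

## Conclusion.

The convergence property in [10] does not require regularity in time, provided that the nodes are random and the controls are evaluated by recursion. Under the global bounds (4.1), one also obtains a work estimate which is uniform over all measurable time dependence and all dimensions. Its order, $\varepsilon^{-6}$, cannot be improved on that class.

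This is a worst-case statement. We claim no advantage over mesh methods for problems that are smooth in time, and the precision in our algorithms follows a prescribed schedule rather than an acceptance test. We have not determined whether the $O(\varepsilon^{-5})$ bound for bounded dynamics is sharp, nor what the best exponent is when the dimensions are fixed.
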